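\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\hat}{\widehat}

\title{The Potts functional for exact blind deconvolution of piecewise constant images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a piecewise constant image from one blurred copy when the kernel is an unknown compactly supported probability measure. We show that minimizing the length of the jump set recovers both image and kernel exactly, up to the unavoidable shift. The true image has piecewise analytic edges in general position and may have corners and junctions. For mild blur, it is the unique minimizer among all piecewise constant functions. For a generic image, it is the unique minimizer among images with piecewise analytic edges as soon as the kernels are narrower than the whole image, and this threshold is sharp. We deduce that minimizers of a blind $L^1$-Potts functional converge to the true pair under Gaussian, heavy-tailed or impulsive noise of fixed strength as the sampling is refined. The kernel need not be symmetric or regular, and its Fourier transform may vanish.
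\end{abstract}

\section{Introduction}

The subject of this article is the \emph{blind $L^1$-Potts functional}
\begin{equation}\label{eq:blind}
P_\gamma(K',u)=\gamma\cdot J(u)+\|K'*u-f\|_1 .
\end{equation}
Here $u$ is a piecewise constant function on the plane, $J(u)$ is the length of its jump set, and the kernel $K'$ is unknown as well. For noise-free data $f=K*g$, the limit $\gamma\to0$ leads to the problem
\begin{equation}\label{eq:exact}
J(u)\to\min\qquad\text{subject to}\qquad K'*u=K*g .
\end{equation}

The length penalty goes back to the piecewise constant model of Mumford and Shah \cite{MS}. Weinmann, Storath and Demaret \cite{WSD} discovered that the univariate $L^1$-Potts functional deconvolves blindly: it returns a step function $g$ from $K*g$ without being given $K$. Their kernel has to be symmetric and much narrower than the shortest plateau of $g$. For stronger blur they need to know $K$ and use a heuristic. They observe persistence under noise in experiments, and they name higher dimensions as a topic for further work. Their proof uses that $K*g$ passes through the middle of a jump exactly at the jump location. This fails for asymmetric kernels, and on a curved edge it fails even for radial ones. For this reason the kernel is a variable in \eqref{eq:blind}.

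Problem \eqref{eq:exact} is also a continuous form of the $\ell^0$ gradient prior used in blind deblurring \cite{XZJ,WZ}. With the total variation in place of $J$, as in \cite{CW}, the blurred image is always at least as good as the sharp one \cite{Levin,PF}. The jump penalty rules out this particular competitor. The question is whether it rules out all others. To our knowledge, this has not been shown for images. The recovery results of Perrone and Favaro \cite{PF} concern a univariate step and a kernel of three pixels. The identifiability results of \cite{LLB} concern generic bases or frames in finite dimensions. In \cite{BM,KSW,DDP} the operator is known.

We prove three results: (i) exact recovery by \eqref{eq:exact} for every mild blur; (ii) exact recovery for every blur narrower than the image; (iii) consistency of \eqref{eq:blind} under noise.

For (i), we assume that $g$ has piecewise analytic edges, at least one of them curved, and that a finite set of points read off from the edges spans no parallel segments. Theorem~\ref{thm:mild} states that, among all kernels supported in a small disc and all piecewise constant functions, the only solutions of \eqref{eq:exact} are shifts of $(K,g)$. The competitors may have infinitely many regions with merely rectifiable boundaries.

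Our main result is (ii). For a generic image with curved edges, Theorem~\ref{thm:strong} gives the same conclusion among all kernels that are narrower than the support of $g$ and all images with piecewise analytic edges. There is no condition on the contrast or on the distance between edges, so the blur may wipe out every plateau. The conclusion fails once kernels as wide as the image are admitted.

For (iii), the data are noisy pixel averages, and the noise is only required to be independent with a well-defined median at zero. Theorem~\ref{thm:noise} gives almost sure convergence of both image and kernel.

The proofs use the complex zeros of the Fourier transform $\hat g$. The idea of separating image and kernel by their zero sets is due to Lane and Bates \cite{LB}. The closest rigorous results we know are those of Kobayashi \cite{Kob}, who recovers a smooth planar convex body from these zeros, and of Bianchi \cite{Bia}, who recovers two such bodies from the convolution of their indicator functions. Bianchi also asks when such transforms are irreducible. In our setting nothing is known about $\hat K$. We show in Section~\ref{sec:zeros} that, on suitable lines, a kernel cannot take over infinitely many zeros of $\hat g$ unless it is wide. Sections~\ref{sec:mild}, \ref{sec:strong} and~\ref{sec:noise} then treat (i), (ii) and (iii).

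\section{The Potts model for images}

\subsection{Basic notions}
Let $\PC$ be the set of compactly supported $u\in BV(\R^2)$ with $|u|\le1$ whose derivative is concentrated on the jump set $S_u$ and for which $J(u)=\mathcal H^1(S_u)$ is finite. We use the following facts from \cite[Sections 3.11 and 4.4]{AFP}. Each $u\in\PC$ takes countably many values outside a null set. The length of $S_u$ in an open set is lower semicontinuous in $L^1$. A sequence with bounded supports and bounded $J$ has a subsequence converging in $L^1$ to an element of $\PC$.

Given a unit vector $\theta$, which we identify with its angle, we write points as $z=x\theta+y\theta^\perp$. For almost every $x$, the slice $u(x,\cdot)$ is a step function. Its number of jumps $n_u(\theta,x)$ satisfies
\begin{equation}\label{eq:crofton}
N_u(\theta):=\int n_u(\theta,x)\,dx=\int_{S_u}|\nu\cdot\theta^\perp|\,d\mathcal H^1,
\qquad \int_0^\pi N_u\,d\theta=2J(u),
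\end{equation}
where $\nu$ is the normal. We write $R_lv(x)=\int y^lv(x,y)\,dy$ for the weighted projections of a function or measure $v$, and $\hat v(\zeta)=\int e^{-iz\cdot\zeta}v(z)\,dz$ for $\zeta\in\C^2$.

A \emph{kernel} is a compactly supported probability measure. Given $K$ and $g$, an \emph{explanation} is a kernel $K'$ together with $u\in\PC$ such that $K'*u=K*g$. It is a \emph{shift} if $u=g(\cdot-\tau)$ and $K'=K(\cdot+\tau)$ for some $\tau\in\R^2$. The \emph{width} $w_\theta(v)$ is the diameter of $\theta\cdot\supp v$. We often use the theorem of Titchmarsh and Lions \cite[Theorem 4.3.3]{Hor}: for compactly supported distributions,
\begin{equation}\label{eq:TL}
\conv\supp(v_1*v_2)=\conv\supp v_1+\conv\supp v_2 .
\end{equation}

We call $u\in\PC$ an \emph{analytic image} if it is locally constant outside finitely many \emph{edges} and jumps across each of them. An edge is a regular real-analytic curve, either closed or analytic up to and including its end points. Edges meet only at end points, which we call \emph{vertices}. Throughout, the true image $g\ne0$ is an analytic image whose vertices are proper corners or junctions. By this we mean that, among the arcs leaving a vertex, one does not share its tangent line with any other.

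\subsection{General position}
A \emph{tangent point} for $\theta$ is a point of an edge at which $\theta$ is normal. The \emph{critical points} $z_j$ of $g$ are its vertices and tangent points, and $h_j=\theta\cdot z_j$ are the \emph{critical values}. The functions $R_lg$ are analytic away from the critical values.

We call $\theta$ \emph{regular} if no vertex is a tangent point, the curvature is nonzero at all tangent points, the $h_j$ are distinct, and $p=R_0g$ has a kink at the critical value of every vertex. Up to sign, the size of this kink is $\sum_e b_e(\theta\cdot\nu_e)/(\theta\cdot\tau_e)$. The sum runs over the arcs leaving the vertex, with tangents $\tau_e$, normals $\nu_e$ and jumps $b_e$. As a function of $\theta$ it has a pole, so it is not identically zero. The regular directions therefore form an open set with countable complement, and on this set the $z_j$ depend analytically on $\theta$.

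For a regular direction with at least three critical points, we consider the following conditions.
\begin{enumerate}
\item[(G1)] No two of the segments joining critical points are parallel.
\item[(G2)] For all $a\ne b$, the areas of the triangles $z_az_bz_j$, $j\ne a,b$, are linearly independent over $\Q$.
\item[(G3)] The radii of curvature at the tangent points are linearly independent over $\Q$.
\end{enumerate}
Condition (G1) is open in $\theta$ and follows from (G2). If (G2) holds for $\theta_0$, then by analyticity it holds for all but countably many $\theta$ near $\theta_0$. We call $g$ \emph{generic} if it has a vertex, has no straight edge, and satisfies (G2) and (G3) for almost every $\theta$.

To justify this name, take any $g$ with at least three vertices and bend its straight edges slightly. Then deform the plane by $\mathrm{id}+V$, where $V$ is a small polynomial vector field of degree at most $d$. The number of critical points stays below a bound independent of $d$. For large $d$, the $2$-jets of $V$ can be prescribed at all of them. For regular $\theta$, the map from $V$ to the critical points and the radii is then an analytic submersion. Each of the countably many forbidden relations thus defines a null set. By Fubini's theorem, almost every small $V$ yields a generic image.

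\subsection{The Fourier transform at high frequencies}
We put $\alpha_j=3/2$ for tangent points and $\alpha_j=2$ for vertices.

\begin{lemma}\label{lem:asym}
Let $\theta$ be regular.

{\rm(a)} There are $c_j\neq0$ such that, for every $C$, uniformly for $|\eta|\le C\log t$,
\begin{equation}\label{eq:asym}
\hat g(t\theta+\eta)=\sum\nolimits_j c_j\,t^{-\alpha_j}e^{-iz_j\cdot(t\theta+\eta)}(1+o(1)),\qquad t\to+\infty .
\end{equation}

{\rm(b)} The zeros of $\hat p(s)=\hat g(s\theta)$ satisfy $|\Im s|\le C\log(2+|s|)$ for some $C$.

{\rm(c)} If $v$ is a compactly supported distribution on $\R$ and $\hat v/\hat p$ is entire, then $v=\mu*p$ for a compactly supported distribution $\mu$.
\end{lemma}

\begin{proof}
We have $i(\theta\cdot\zeta)\hat g(\zeta)=\sum_e b_e\int_e(\theta\cdot\nu)e^{-iz\cdot\zeta}d\mathcal H^1$. We regard $t\theta\cdot z$ as the phase and $e^{-iz\cdot\eta}$ as part of the amplitude. Stationary phase at the tangent points and integration by parts at the vertices give the stated leading terms. Each further term gains a factor $O(t^{-1}\log^2t)$. The $k$th derivatives of the amplitude are $O(t^{C'}\log^kt)$ with $C'$ independent of $k$. A sufficiently long expansion therefore has a remainder smaller than any given power of $t$. This shows (a).

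Let $h_j$ be the largest critical value. On some interval $[h_j-\delta,h_j]$ we have $p(x)=(h_j-x)^{\alpha_j-1}A(x)$ with $A$ analytic and $A(h_j)\ne0$. Hence
\[
\hat p(s)=c\,s^{-\alpha_j}e^{-ih_js}(1+o(1))+O(e^{(h_j-\delta)\Im s}),\qquad c\ne0,
\]
as $s\to\infty$ in the closed upper half plane. The lower half plane is analogous, and (b) follows. The same formula shows that, for some $C$ and every real $t$, there is $s$ with $|s-t|<C\log(2+|t|)$ and $|\hat p(s)|>(C+|t|)^{-C}$. This is Ehrenpreis' condition of slow decrease, which is equivalent to (c); see \cite[Theorem 16.3.10]{Hor}.
\end{proof}

\section{Common zeros of image and kernel}\label{sec:zeros}

A \emph{divisor} is a locally finite sum of irreducible analytic curves in $\C^2$ with nonnegative integer multiplicities, and $\dv F$ is the zero divisor of an entire function $F$. We need two standard consequences of the Weierstrass preparation theorem and the argument principle; cf.\ \cite{Chi}.
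\begin{enumerate}
\item[(D1)] Let $F_k\to F\not\equiv0$ locally uniformly and $D_k\le\dv F_k$. Then a subsequence of $(D_k)$ converges to a divisor $D\le\dv F$, in the sense that local defining functions converge uniformly. The points of $D$ are the limits of points of the $D_k$.
\item[(D2)] In affine coordinates, let $F$ have no zero on $\partial\Delta\times W$, where $\Delta$ is a disc and $W$ is connected. If $D\le\dv F$, then the number of points of $D$ in $\Delta\times\{w\}$, counted with multiplicity, does not depend on $w\in W$.
\end{enumerate}

\subsection{Exponential sums}
By \eqref{eq:asym}, distant translates of $\hat g$ resemble exponential sums, so we study these first.

\begin{lemma}\label{lem:exp}
Assume {\rm(G1)}, and let $P(\eta)=\sum_{z\in Y}c_ze^{-iz\cdot\eta}$, where $Y$ consists of at least three critical points and all $c_z\ne0$.

{\rm(a)} Every nonzero divisor $D\le\dv P$ contains points $s\theta$ with arbitrarily large $\Re s$.

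{\rm(b)} Under {\rm(G2)}, $\dv P$ is one irreducible curve of multiplicity one.
\end{lemma}

\begin{proof}
For a side $e$ of the polygon $\conv Y$, let $v_e$ be its direction and $n_e$ its outer normal. At a zero of $P$ no single term dominates, so $\Im\eta$ is within bounded distance of one of the rays $\R_+n_e$. Far out along this ray, the two terms belonging to the ends of $e$ dominate the rest. Their sum vanishes on parallel lines $v_e\cdot\eta=\mathrm{const}$, indexed by $\Z$. By Rouch\'e's theorem, the zeros of $P$ in this region are simple and form one graph close to each line, over a half plane $\Im(n_e\cdot\eta)>C$. We call these graphs the \emph{sheets} of $e$. Every zero with large $|\Im\eta|$ lies on a sheet, and a divisor $D\le\dv P$ contains each sheet that it meets.

We claim that every irreducible component $Z$ of $\dv P$ contains sheets of two different sides. Otherwise there is a side $e$ such that both coordinates $s=v_e\cdot\eta$ and $w=n_e\cdot\eta$ omit an open set of values on $Z$. Write $Z=\{A=0\}$ with $A$ entire, and choose $w_0$ with $A(\cdot,w_0)\not\equiv0$. Let $d(s)$ be the distance from $w_0$ to the zeros of $A(s,\cdot)$. By Hartogs' theorem, $-\log d$ is subharmonic on the connected set $\{A(\cdot,w_0)\ne0\}$. It equals $-\infty$ on an open set, hence everywhere. So $s$ is constant on $Z$. The same holds for $w$, which is absurd.

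For (a) we may take $D$ irreducible. It contains sheets $\Sigma,\Sigma'$ of two sides with normals $n,n'$. These normals are not parallel to each other, by (G1). They are not parallel to $\theta$, since the critical values are distinct. Thus $\theta=an+a'n'$ with $a\ne0$. By Dirichlet's approximation theorem there are $T_k\to+\infty$ with $P(\cdot+T_kan)\to P$. Then $\Sigma-T_kan\to\Sigma$. A limit of the divisors $D-T_kan$ therefore contains $\Sigma$, hence $D$, hence $\Sigma'$. So, along a subsequence, $D$ meets a sheet of the second side at a point $T_kan+O(1)$. Following this sheet in the real direction $n'$, we find points $T_k\theta+O(1)$ in $D$.

It remains to move these points onto $\C\theta$. Zeros of $P$ with bounded $\theta^\perp\cdot\eta$ have bounded imaginary part. For such $\eta$, the functions $s\mapsto P(\eta+s\theta)$ lie in a compact family that does not contain zero. Each of them is therefore bounded below, by a fixed constant, on some circle about $0$ of radius at most one. The gradient of $P$ is bounded nearby. By (D2), we can change $\theta^\perp\cdot\eta$ by any amount below a fixed $\delta>0$ and stay on $D$, while $\theta\cdot\eta$ changes by at most one. A bounded number of such steps leads to points $(T_k+O(1))\theta\in D$.

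For (b), consider two adjacent sides. After division by the term of their common vertex and an affine change of variables, $P$ becomes
\[
1-e^{s}-e^{w}-\sum\nolimits_j d_je^{\lambda_js+\lambda'_jw},\qquad\lambda_j,\lambda_j'>0 .
\]
The sheets of the two sides are $\Sigma_k$, where $s\approx2\pi ik$ and $\Re w\ll0$, and $\Sigma'_l$, where $w\approx2\pi il$ and $\Re s\ll0$. If all $d_j$ are positive, the real zeros form a connected curve from $\Sigma_0$ to $\Sigma_0'$ on which the gradient does not vanish. A compact part of this curve persists, as a path of regular points, under small complex perturbations of the $d_j$. We now translate by $(2\pi ik,2\pi il)$. This shows that, for some $\varepsilon>0$, the sheets $\Sigma_k$ and $\Sigma_l'$ lie on the same irreducible component whenever the points
\[
\big(\tfrac1{2\pi}\arg d_j+k\lambda_j\big)_j\qquad\text{and}\qquad(-l\lambda_j')_j
\]
are $\varepsilon$-close modulo one. The $\lambda_j$ and $\lambda'_j$ are ratios of triangle areas. By (G2) and Kronecker's theorem, both families of points are dense in the torus. Since the torus is connected, all sheets of the two sides lie on one component. Going around the polygon, we see that this component contains every sheet. By the claim there is no other component, and the multiplicity is one because sheets consist of simple zeros.
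\end{proof}

\subsection{A narrow kernel absorbs only finitely many zeros}
To an explanation $(K',u)$ we associate the meromorphic function
\[
m=\hat u/\hat g=\hat K/\hat{K'},\qquad m(0)=1 .
\]
Its pole divisor $D$ satisfies $D\le\dv\hat g$ and $D\le\dv\hat{K'}$. We call a regular direction $\theta$ \emph{good} if $D$ has only finitely many points on $\C\theta$.

\begin{theorem}\label{thm:poles}
{\rm(a)} Under {\rm(G1)} there is $\kappa(\theta)>0$, depending only on $g$ and $\theta$, such that $\theta$ is good whenever $\supp K'\subset\{|z|<\kappa(\theta)\}$.

{\rm(b)} Under {\rm(G2)}, $\theta$ is good whenever $w_\theta(K')<w_\theta(g)$.
\end{theorem}

\begin{proof}
For $\omega\in\R^2$, let $Y_\omega$ be the set of critical points that maximize $z_j\cdot\omega-\alpha_j$. The set where $\#Y_\omega\ge2$ is a connected graph $\mathcal T$, the tropical curve of \eqref{eq:asym}; cf.\ \cite{EPR}. No three critical points are collinear. Hence $\mathcal T$ has finitely many \emph{nodes}, where $\#Y_\omega\ge3$, and the rest consists of open segments and half lines ending at nodes. Put
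\[
\zeta_\omega(t)=t\theta+i\omega\log t .
\]
By \eqref{eq:asym}, the functions $\hat g(\zeta_\omega(t)+\cdot)$, divided by a suitable power of $t$, are relatively compact as $t\to\infty$. Their limits are exponential sums over $Y_\omega$ with coefficients of modulus $|c_j|$. We say that a divisor $E\le\dv\hat g$ \emph{reaches} $\omega$ if its distance from $\zeta_\omega(t_k)$ is bounded for some $t_k\to\infty$.

\emph{Step 1: If $E$ reaches a point $\omega$ of an open segment or half line of $\mathcal T$, it reaches each end point $\omega_*$.} Let $Y_\omega=\{z_a,z_b\}$ and $v=z_b-z_a$, and let $\zeta^k\in E$ be at bounded distance from $\zeta_\omega(t_k)$. Consider the points
\[
\zeta^k+sv+i(\omega'-\omega)\log t_k,\qquad s\in\C\text{ small},\quad \omega'\in[\omega,\omega_*] .
\]
We divide \eqref{eq:asym} by its $a$th term. As $\omega'-\omega\perp v$ and $\hat g(\zeta^k)=0$, the terms $a$ and $b$ together tend to $1-e^{-i|v|^2s}$, uniformly in $\omega'$. The other terms are $O(t_k^{-c|\omega'-\omega_*|})$ with $c>0$. So $\hat g$ has no zero with $s$ on a fixed small circle, as long as $|\omega'-\omega_*|\log t_k$ exceeds a constant. The assertion follows from (D2).

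\emph{Step 2: If $E$ has infinitely many points $s\theta$ with $\Re s\ge0$, it reaches a node.} By Lemma~\ref{lem:asym}(b), formula \eqref{eq:asym} applies at these points with $t=\Re s$. Its two largest terms are comparable there, and along a subsequence their indices are fixed. As the critical values are distinct, $\Im s=\sigma\log t+O(1)$ for some $\sigma$ with $\sigma\theta\in\mathcal T$. Thus $E$ reaches $\sigma\theta$. If this point is not a node, we use Step 1.

Now suppose that $\theta$ is not good. Both $D$ and $\dv\hat g$ are invariant under $\zeta\mapsto-\bar\zeta$. So $D$ reaches a node $\omega$.

\emph{Step 3: Proof of} (a). The zeros $s\theta$ of all limit sums at $\omega$ lie in one strip $|\Im s|<C$. Let $E_k\le\dv\hat g$ be divisors at bounded distance from $\zeta_\omega(t_k)$, where $t_k\to\infty$. A subsequence of $E_k-\zeta_\omega(t_k)$ has a nonzero limit. By Lemma~\ref{lem:exp}(a), this limit contains a point $s\theta$ with $\Re s>1$. Moreover, $\zeta_\omega(t_k+s')-\zeta_\omega(t_k)\to s'\theta$ locally uniformly in $s'\in\C$. By Hurwitz' theorem, $E_k$ contains $\zeta_\omega(t_k+s_k)$ with $s_k\to s$ along the subsequence.

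This has two consequences. First, $D$ contains points $\zeta_\omega(s)$ with $|\Im s|<C$ and arbitrarily large $\Re s$. Second, arguing by contradiction, there is $L$ depending only on $g$ and $\theta$ with the following property. If any $E\le\dv\hat g$ contains $\zeta_\omega(s)$ with $|\Im s|<C$ and $\Re s\ge L$, then it contains $\zeta_\omega(s')$ with $|\Im s'|<C$ and $1\le\Re(s'-s)\le L$. Therefore
\[
H(s)=\hat{K'}(\zeta_\omega(s))=\int e^{-is\theta\cdot z}s^{\omega\cdot z}\,dK'(z),\qquad\Re s>0,
\]
has an infinite sequence of zeros in the strip whose real parts increase by steps between $1$ and $L$. It is not identically zero, because $\Re H(s)>0$ for small $s>0$. If $\supp K'\subset\{|z|\le\kappa\}$, then $|H(s)|\le|s|^{\kappa|\omega|}e^{\kappa|\Im s|}$ for $\Re s\ge1$. Carleman's formula \cite[\S3.7]{Tit} in this half plane gives $L^{-1}\log R\le(\kappa/\pi)\log R+O(1)$ as $R\to\infty$. So $\kappa\ge\pi/L$, which proves (a).

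\emph{Step 4: Proof of} (b). Let $D'=\dv\hat g-D$. Fix a node $\omega$ and a radius $R$ so large that each limit sum has a zero in $\{|\eta|<R\}$. For large $t$, at least one of $D,D'$ meets the closed ball of radius $R$ about $\zeta_\omega(t)$. By (D1) and Lemma~\ref{lem:exp}(b), not both do. Meeting the ball is a closed condition on $t$, so it is the same divisor for all large $t$. As $R$ can be increased at will, exactly one of $D,D'$ reaches each node.

Every point of $\mathcal T$ is reached by $D$ or $D'$, since its limit sums have zeros. By Step 1, adjacent nodes are reached by the same divisor. Hence $D$ reaches all nodes and $D'$ reaches none. By Step 2 and symmetry, $D'$ has finitely many points on $\C\theta$. Thus $r(s)\hat{K'}(s\theta)/\hat p(s)$ is entire for some polynomial $r\ne0$. The support of $p$ has diameter $w_\theta(g)$, because $p$ is singular at every critical value. Lemma~\ref{lem:asym}(c) and \eqref{eq:TL} now give $w_\theta(K')\ge w_\theta(g)$.
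\end{proof}

\subsection{Consequences for the competitor}

\begin{lemma}\label{lem:quot}
Let $\theta$ be good, and let $[a,b]$ and $[a',b']$ be the convex hulls of $\theta\cdot\supp K$ and $\theta\cdot\supp K'$. Then $I_\theta=[a-a',b-b']$ is a nonempty interval of length $w_\theta(u)-w_\theta(g)$. There are a polynomial $r\ne0$ and a distribution $\mu$ such that $q=R_0u$ satisfies
\begin{equation}\label{eq:quot}
r(-i\partial)q=\mu*p,\qquad\conv\supp\mu=I_\theta .
\end{equation}
All functions $R_lu$ are analytic outside $\bigcup_j(h_j+I_\theta)$.
\end{lemma}

\begin{proof}
Let $m_l(s)=(i\partial_{\theta^\perp})^lm(s\theta)$. This function has finitely many poles, and $m_l\hat p^{\,l+1}$ is the transform of a compactly supported distribution. Fix $N$. By Lemma~\ref{lem:asym}(c), there are a polynomial $r\neq0$ and compactly supported distributions $\mu_l$ with $rm_l=\hat\mu_l$ for $l\le N$. Differentiating $\hat K=m\hat{K'}$ and $\hat u=m\hat g$ gives
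\[
r(-i\partial)R_lK=\sum_{k\le l}\binom lk\mu_k*R_{l-k}K',\qquad
r(-i\partial)R_lu=\sum_{k\le l}\binom lk\mu_k*R_{l-k}g .
\]
Since kernels are nonnegative, the supports of $R_0K$ and $R_0K'$ have convex hulls $[a,b]$ and $[a',b']$. The first identity and \eqref{eq:TL} give $\conv\supp\mu_0=I_\theta$ and, by induction, $\supp\mu_l\subset I_\theta$. The second identity gives \eqref{eq:quot} with $\mu=\mu_0$. It is also an ordinary differential equation for $R_lu$ whose right-hand side is analytic on the stated set. The length of $I_\theta$ follows from \eqref{eq:TL} in the plane.
\end{proof}

The next lemma is Prony's method with an analytic parameter. It shows that a competitor inherits regularity from its projections.

\begin{lemma}\label{lem:prony}
Let $u\in\PC$, and let all $R_lu$ be analytic on an open interval $G$. Then $n_u(\theta,\cdot)$ equals a constant $n$ almost everywhere on $G$. There is an analytic function $\Delta\not\equiv0$ on $G$ such that, over each interval free of its zeros, $u$ is locally constant outside analytic graphs $\psi_1<\dots<\psi_n$, has constant jumps $b_i\ne0$ across them, and
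\begin{equation}\label{eq:hankel}
\Delta=\prod\nolimits_ib_i\,\prod\nolimits_{i<j}(\psi_i-\psi_j)^2 .
\end{equation}
\end{lemma}

\begin{proof}
If the slice at $x$ has jumps $b_i$ at the points $\psi_i$, then $M_l(x)=\sum_ib_i\psi_i^l$ equals $-lR_{l-1}u(x)$, with $M_0=0$. So the $M_l$ are analytic. The determinant $\Delta_N=\det(M_{k+l})_{0\le k,l<N}$ vanishes if the slice has fewer than $N$ jumps. If it has exactly $N$, then $\Delta_N$ is the nonzero product \eqref{eq:hankel}. Let $n$ be the least value taken by $n_u$ on a set of positive measure. Then $\Delta_N\equiv0$ for $N>n$, so $n_u=n$ almost everywhere.

Put $\Delta=\Delta_n$. The coefficients of $\prod_i(y-\psi_i)$ solve a linear system with matrix $(M_{k+l})$, so they are analytic where $\Delta\ne0$. The roots are real and the discriminant is at least $2^{-n}|\Delta|$. This holds almost everywhere, hence by continuity wherever $\Delta\neq0$. So the $\psi_i$ and the $b_i$ are analytic. Outside a null set, the $b_i$ take countably many values. They are therefore constant.
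\end{proof}

\begin{lemma}\label{lem:rigid}
If $I_\theta$ is a point for uncountably many good $\theta$, then $(K',u)$ is a shift.
\end{lemma}

\begin{proof}
For these $\theta$, \eqref{eq:quot} shows that $m(s\theta)$ is a rational function times $e^{-i\tau(\theta)s}$, with $\tau(\theta)$ real. Thus $E=\zeta\cdot\nabla m/m$ is rational on the lines $\C\theta$. Near zero we write $E(s,s\sigma)=\sum_kE_k(\sigma)s^k$ with polynomials $E_k$. For some $N$ and infinitely many $\sigma$, this series is a quotient of polynomials of degree at most $N$. The matrix $(E_{k-l}(\sigma))_{k>N,\,0\le l\le N}$ has rank at most $N$ for these $\sigma$, hence also over $\C(\sigma)$. A kernel vector provides a denominator for $E$, so $E$ is rational.

Along a component of the zero or pole set of $m$, the function $E$ has a pole unless the component is a line through $0$. The latter is excluded by $m(0)=1$. Hence $m=e^HA/B$ with polynomials $A,B$ and an entire $H$, where $A(0)=B(0)=1$ and $H(0)=0$. On infinitely many lines $H(s\theta)=-i\tau(\theta)s$. Therefore $H(\zeta)=-i\tau\cdot\zeta$ with $\tau\in\R^2$, and
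\[
B(-i\nabla)u=A(-i\nabla)g(\cdot-\tau).
\]
By Lemmas~\ref{lem:quot} and~\ref{lem:prony}, $u$ is locally constant on an open set of full measure. So is $g(\cdot-\tau)$. On the intersection of these sets the equation reads $u=g(\cdot-\tau)$. Thus $m=e^{-i\tau\cdot\zeta}$, which also identifies $K'$.
\end{proof}

\section{Exact recovery from mildly blurred data}\label{sec:mild}

In this section the competitor is an arbitrary element of $\PC$. We argue by compactness and consider sequences with
\begin{equation}\label{eq:seq}
K'^k*u^k=K^k*g,\qquad J(u^k)\le J(g),
\end{equation}
where both kernels are supported in $\{|z|\le\kappa_k\}$ and $\kappa_k\to0$. By \eqref{eq:TL}, the $u^k$ are supported in a fixed disc, to which we restrict attention. Since $\|K'^k*u^k-u^k\|_1\le2\kappa_kJ(u^k)$, we have $u^k\to g$ in $L^1$.

\begin{lemma}\label{lem:strip}
Let $\theta$ satisfy {\rm(G1)}, and let $G$ be a compact interval of positive length without critical values. Let $\varphi_1<\dots<\varphi_n$ be the edges of $g$ over $G$. For large $k$, the jump set of $u^k$ over $G$ consists of $n$ analytic graphs, and these converge uniformly to the $\varphi_i$.
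\end{lemma}

\begin{proof}
By Theorem~\ref{thm:poles}(a) and Lemma~\ref{lem:quot}, Lemma~\ref{lem:prony} applies to $u^k$ near $G$ for large $k$. We first identify the number of jumps. By Fatou's lemma, $\int_An_u(\theta,x)\,dx$ is lower semicontinuous in $u$ for every direction and every measurable $A$. The functions $N_{u^k}$ in \eqref{eq:crofton} are uniformly Lipschitz. Each of their limits is at least $N_g$ and has integral at most $2J(g)$, so $N_{u^k}\to N_g$ everywhere. Lower semicontinuity on $G$ and on its complement gives $\int_Gn_{u^k}\to n|G|$. The constant in Lemma~\ref{lem:prony} is thus $n$ for large $k$.

Let $\delta>0$ be small. Since $u^k\to g$, for large $k$ there is a slice with $\Delta\ne0$ on which $|\psi_i-\varphi_i|<\delta$ for all $i$. We continue the $\psi_i$ from this slice as long as $\Delta\ne0$. The length of $S_{u^k}$ in the compact set $\bigcup_i\{x\in G,\ \delta\le|y-\varphi_i(x)|\le2\delta\}$ tends to zero, by lower semicontinuity on its complement and \eqref{eq:seq}. So $|\psi_i-\varphi_i|$ cannot reach $2\delta$. The graphs stay apart, and by \eqref{eq:hankel} no zero of $\Delta$ is met in $G$.
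\end{proof}

\begin{theorem}\label{thm:mild}
Suppose that $g$ satisfies {\rm(G1)} for some direction $\theta_0$ that has a tangent point. Then there is $\kappa>0$ such that, for all kernels $K,K'$ supported in $\{|z|\le\kappa\}$ and all $u\in\PC$,
\[
K'*u=K*g\ \text{ and }\ J(u)\le J(g)\quad\Longrightarrow\quad(K',u)\text{ is a shift of }(K,g).
\]
\end{theorem}

\begin{proof}
It suffices to show that the terms of any sequence \eqref{eq:seq} are shifts for large $k$. Let $z_1$ be a tangent point for $\theta_0$, let $\ell$ be its tangent line, and let $h(\theta)$ be the corresponding critical value for $\theta$ near $\theta_0$. Replacing $\theta_0$ by $-\theta_0$ if necessary, we assume that $\theta_0\cdot z$ has a local maximum along the edge at $z_1$.

\emph{Step 1: The competitor near $\ell$.} The line $\ell$ contains no vertex, and apart from $z_1$ it meets $S_g$ transversally. For $z\in\ell$, the analytic function $\theta\cdot z-h(\theta)$ is not identically zero, because $|h''+h|$ is the radius of curvature. So $\theta\cdot z$ is not a critical value for any $\theta\ne\theta_0$ close to $\theta_0$. Finitely many strips from Lemma~\ref{lem:strip} thus cover a neighborhood of $\ell$. For some $\delta>0$ and large $k$, the part of $S_{u^k}$ within distance $3\delta$ of $\ell$ lies on disjoint analytic arcs, one for each point of $\ell\cap S_g$. These converge uniformly to short arcs of $S_g$ and end at distance more than $3\delta$ from $\ell$. We take $\delta$ so small that the other critical points of $g$ also have distance more than $3\delta$ from $\ell$.

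At a transversal point we use two directions $\theta'<\theta_0<\theta''$. We choose them so close to $\theta_0$, and the arc of $S_g$ so short, that the arc lies in a strip for each of them and its normals avoid $\pm[\theta',\theta'']$. The arc of $S_{u^k}$ is a graph for both directions, so its normal is never $\pm\theta'$ or $\pm\theta''$. By the mean value theorem, for large $k$ its normal lies outside $\pm[\theta',\theta'']$ somewhere, hence everywhere.

Let $\Gamma^k$ be the arc near $z_1$, and let $\theta$ range over a small fixed neighborhood of $\theta_0$. For all but countably many $\theta$, the function $\theta\cdot z$ has only nondegenerate critical points on $\Gamma^k$, with distinct values. These values are exactly the singular points of $q=R_0u^k$ in the window $|x-h(\theta)|<2\delta$. Near such a value $c$, the function $q$ is the sum of an analytic function and
\begin{equation}\label{eq:types}
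(c-x)_+^{1/2}A_c(x)\ \text{ at a maximum},\qquad (x-c)_+^{1/2}A_c(x)\ \text{ at a minimum},
\end{equation}
where $A_c$ is analytic and $A_c(c)\ne0$.

\emph{Step 2: The first singular point.} We shift the variable $x$ so that $h(\theta)=0$. Near zero, $p$ is the sum of an analytic function and $p_-(x)=(-x)_+^{1/2}A(x)$ with $A(0)\neq0$. There are $\varepsilon\in(0,\delta)$ and an uncountable set $\Theta$ of directions as above for which this holds on $|x|<2\varepsilon$, the function $A$ is holomorphic in the disc of radius $2\varepsilon$, and $\kappa(\theta)>\varepsilon$. Fix a large $k$ with $2\kappa_k<\varepsilon$, and a nonexceptional $\theta\in\Theta$. Then $\theta$ is good. Write $I_\theta=[\tau_-,\tau_+]\subset(-\varepsilon,\varepsilon)$. By Lemma~\ref{lem:quot}, all singular points of $q$ in the window lie in $I_\theta$. There is at least one, namely the maximum of $\theta\cdot z$ on $\Gamma^k$. Let $c$ be the smallest.

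Put $W=\mu*p_-$ on $(-\varepsilon,\varepsilon)$. By \eqref{eq:quot}, $W$ differs from $r(-i\partial)q$ by an analytic function. The function
\[
F=\mu*\big((-x)^{1/2}A(x)\big)
\]
is holomorphic in the disc $|x|<\varepsilon$ slit along $[\tau_-,\varepsilon)$. In the sense of distributions,
\begin{equation}\label{eq:bv}
F(x\pm i0)=W\mp i\,\mu*p_+,\qquad p_+(x)=x_+^{1/2}A(x).
\end{equation}
Now $W$ is analytic on $(-\varepsilon,c)$ and equals $F$ on $(-\varepsilon,\tau_-)$. Hence $F$ continues holomorphically across $(-\varepsilon,c)$, and $\mu*p_+$ vanishes there. By \eqref{eq:TL}, its support begins at $\tau_-$. So $c=\tau_-$.

Suppose that $c$ belongs to a minimum. By \eqref{eq:types}, the restriction of $W$ to $(-\varepsilon,c)$ then extends analytically beyond $c$. So $F$ is holomorphic at $c$, and by \eqref{eq:bv} $W$ is analytic at $c$. Then so is $q$, a contradiction. Thus $c$ belongs to a maximum.

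\emph{Step 3: Conclusion.} Suppose that $q$ had a second singular point in the window. Between the two corresponding points of $\Gamma^k$, the function $\theta\cdot z$ would have a minimum with value below $c$. For large $k$ this value lies in the window, because $\theta\cdot z$ is unimodal on the limit of the arcs $\Gamma^k$. This contradicts the choice of $c$. So $W$ is analytic on $(c,\varepsilon)$. It vanishes on $(\tau_+,\varepsilon)$, hence on $(c,\varepsilon)$. By \eqref{eq:TL}, its support ends at $\tau_+$. Therefore $\tau_+=c=\tau_-$, and Lemma~\ref{lem:rigid} applies.
\end{proof}

\section{Exact recovery from highly blurred data}\label{sec:strong}

We now admit kernels almost as wide as the image. We first record that the data alone determine $g$ if the region it occupies is known.

\begin{theorem}\label{thm:frame}
Let $g$ satisfy {\rm(G2)} for a direction $\theta_0$, and let $(K',u)$ be an explanation with $w_{\theta_0}(K')<w_{\theta_0}(g)$. If $\supp u\subset\conv\supp g$, then $u=g$ and $K'=K$.
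\end{theorem}

\begin{proof}
By Theorem~\ref{thm:poles}(b), all but countably many $\theta$ near $\theta_0$ are good. The length $w_\theta(u)-w_\theta(g)$ of $I_\theta$ is not positive. By Lemma~\ref{lem:rigid}, $(K',u)$ is a shift, and the support condition forces $\tau=0$.
\end{proof}

Without this knowledge we have to compare lengths. We shall show that, for each tangent point of $g$, a competitor has a tangent point whose radius of curvature is at least as large.

Let $\mathcal S$ be the ring of finite sums $\sum_ha_he^{-iht}$, where the \emph{exponents} $h$ are real and the $a_h$ are formal Laurent series in $t^{-1/2}$. It is an integral domain. The \emph{order} of a nonzero element is the highest power of $t$ occurring in it, and orders add under multiplication. A compactly supported distribution on $\R$ has a \emph{symbol} in $\mathcal S$ if its Fourier transform has that asymptotic expansion as $t\to+\infty$.

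Let $u$ be an analytic image, and suppose that its tangent points for $\theta$ are not vertices and have nonzero curvature. As in Lemma~\ref{lem:asym}, $q=R_0u$ has a symbol $Q$. Each tangent point contributes a term of order exactly $-3/2$, and each vertex contributes a term of order at most $-2$, possibly zero. We write $P$ for the symbol of $p$. The next lemma is an asymptotic version of Ritt's theorem on quotients of exponential sums \cite{Ritt}.

\begin{lemma}\label{lem:ritt}
Let $(K',u)$ be an explanation with $u$ and $\theta$ as above, and let $\theta$ be good. Then $Q=MP$ for some nonzero $M\in\mathcal S$ whose exponents are integer combinations of those of $P$ and $Q$. If $M$ has only one term, then $I_\theta$ is a point.
\end{lemma}

\begin{proof}
Let $h_{\min},h_{\max}$ be the extreme exponents of $P$, and $w=h_{\max}-h_{\min}$. By \eqref{eq:quot}, $\conv\supp q=I_\theta+[h_{\min},h_{\max}]$. On either side of any point, the real function $q$ is a convergent series in half-integer powers. It is therefore not smooth at the ends of its support, and these ends are the extreme exponents of $Q$. In particular $Q\neq0$, and the last assertion follows from the first.

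Let $H$ be the least exponent of $Q$. Starting with $Q$, we cancel the term of largest exponent by a multiple of $P$, as long as that exponent is at least $H+w$. This terminates, because each new exponent is smaller than the canceled one by at least a fixed amount. We obtain $Q=MP+R$, with the exponents of $R$ in $[H,H+w)$.

By Borel's lemma, each element of $\mathcal S$ is the symbol of a compactly supported distribution that is smooth away from the exponents. Subtracting such a realization of $rM$ from $\mu$, we get a distribution $v$ such that $v*p$ has the symbol $rR$. Let $\mathrm{WF}_+$ denote the set of points at which the wave front set contains the positive frequencies. Then $\mathrm{WF}_+(v*p)$ has diameter less than $w$. We split $p$ smoothly into pieces with one singular point $h_j$ each. The symbol of each piece is a single nonzero term, which is invertible in $\mathcal S$. So convolution with this piece translates $\mathrm{WF}_+$ exactly by $h_j$. If $\mathrm{WF}_+(v)$ were nonempty, $\mathrm{WF}_+(v*p)$ would contain both $\max\mathrm{WF}_+(v)+h_{\max}$ and $\min\mathrm{WF}_+(v)+h_{\min}$, which is impossible. Hence $\hat v(t)$ decays rapidly as $t\to+\infty$, and $R=0$.
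\end{proof}

\begin{theorem}\label{thm:strong}
Let $g$ be generic and let $K$ be any kernel. Let $u$ be an analytic image and $K'$ a kernel with $w_\theta(K')<w_\theta(g)$ for all $\theta$. If $K'*u=K*g$, then
\[
J(u)\ge J(g),
\]
with equality only if $(K',u)$ is a shift of $(K,g)$.
\end{theorem}

\begin{proof}
Let $\Lambda_u(\theta)$ be the sum of the radii of curvature at the tangent points of $u$. Parametrizing curved edges by their normals gives
\begin{equation}\label{eq:radii}
J(u)\ge\int_0^\pi\Lambda_u\,d\theta,\qquad J(g)=\int_0^\pi\Lambda_g\,d\theta,
\end{equation}
since $g$ has no straight edge. We show that $\Lambda_u\ge\Lambda_g$ almost everywhere.

After removing finitely many directions, we are left with intervals on which the tangent points of $g$ and $u$ are not vertices, have nonzero curvature, and move analytically. Consider such an interval on which $g$ has $n\ge1$ tangent points. The critical values of $g$ and $u$ are analytic functions on it. Let $\mathcal V$ be their span over $\Q$. For all but countably many $\theta$, evaluation at $\theta$ is injective on $\mathcal V$. We fix such a $\theta$ that also satisfies (G2) and (G3). It is good by Theorem~\ref{thm:poles}(b), so $Q=MP$ by Lemma~\ref{lem:ritt}.

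Each exponent of $P$, $Q$ or $M$ is the value of a unique $h\in\mathcal V$. A critical point is recovered from its function as $h\theta+h'\theta^\perp$, so different critical points of $u$ have different exponents. The map $\rho(h)=(h''+h)(\theta)$ is $\Q$-linear. It vanishes for vertices and is the signed radius of curvature for tangent points. By (G3), we can extend the signed radii $\rho_1,\dots,\rho_n$ of $g$ to a $\Q$-basis of $\rho(\mathcal V)$. The \emph{degree} of a term with exponent $h$ is the coordinate vector of $\rho(h)$ in this basis. We write $M_a$ and $Q_a$ for the parts of degree $a$. Then
\[
P=V+T_1+\dots+T_n,
\]
where $V\ne0$ collects the vertices and has degree $0$ and order $-2$, while $T_j$ is a single term of order $-3/2$ whose degree is the unit vector $e_j$. If $a\ne0$ and $Q_a\ne0$, then $Q_a$ comes from tangent points only and has order $-3/2$. Since $Q$ has order at most $-3/2$, the order of $M$ is at most $0$.

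Let $\lambda$ be a linear functional that separates the degrees of $M$ and is positive on $e_1,\dots,e_n$. Let $a$ be the degree of $M$ that minimizes $\lambda$. Then $Q_a=M_aV$ is nonzero and has order at most $-2$. Hence $a=0$. As this holds for every such $\lambda$, we have $M_0\ne0$, and all degrees of $M$ lie in the cone spanned by $e_1,\dots,e_n$.

For each $j\le n$, let $s_j\ge0$ be maximal with $M_{s_je_j}\ne0$. The vectors $(1+s_j)e_j-e_i$ with $i\ne j$ lie outside the cone. Therefore
\[
Q_{(1+s_j)e_j}=M_{s_je_j}T_j\ne0 .
\]
So $u$ has a tangent point of radius $(1+s_j)|\rho_j|$, and these points are different for different $j$. This proves $\Lambda_u(\theta)\ge\Lambda_g(\theta)$, and \eqref{eq:radii} gives $J(u)\ge J(g)$.

If $J(u)=J(g)$, then $\Lambda_u(\theta)=\Lambda_g(\theta)$ for almost every such $\theta$. In that case all $s_j$ vanish and $u$ has no further tangent points. Thus $M_0T_1$, and with it $M_0$, is a single term, and the only degrees of $Q$ are $0,e_1,\dots,e_n$. The largest coordinate sum of a degree is additive under multiplication and equals one for both $P$ and $Q$. Hence $M=M_0$. By Lemma~\ref{lem:ritt}, $I_\theta$ is a point, and Lemma~\ref{lem:rigid} completes the proof.
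\end{proof}

The strict inequality between the widths cannot be relaxed. Let $g\ge0$ be generic, and let $u$ be the indicator function of a disc of area $A=\int g$. The kernels $K=u/A$ and $K'=g/A$ satisfy $K'*u=K*g$ and $w_\theta(K')=w_\theta(g)$. Yet $J(u)<J(g)$ by the isoperimetric inequality. If the gray values of $g$ are small, the true kernel $K$ in this example is narrower than $g$.

\section{Robustness to noise}\label{sec:noise}

Let $\mathcal K$ be the set of kernels supported in a given compact set. Let $\mathcal U$ be a relatively $L^1$-closed subset of $\PC$ whose members are supported in a fixed compact set. We say that $(K,g)\in\mathcal K\times\mathcal U$ is \emph{recoverable} if every explanation in $\mathcal K\times\mathcal U$ with $J(u)\le J(g)$ is a shift. Theorem~\ref{thm:mild} ensures this for mild blur and any $\mathcal U$. For strong blur, Theorem~\ref{thm:strong} ensures it if $\mathcal U$ consists of analytic images, and Theorem~\ref{thm:frame} if the members of $\mathcal U$ are supported in $\conv\supp g$.

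After scaling and translation, all functions $K'*u$ are supported in the unit square. We divide it into $N^2$ pixels and let $S_N$ replace a function by its pixel averages. The data are $f^N=S_N(K*g)+\epsilon$. We assume that the pixel values $\epsilon_i$ of the noise are independent and satisfy
\begin{equation}\label{eq:noise}
\max\{\Pr(\epsilon_i\ge s),\Pr(\epsilon_i\le-s)\}\le\tfrac12-\beta(s),\qquad s>0,
\end{equation}
for a fixed positive nondecreasing function $\beta$. This covers Gaussian, Laplacian and Cauchy noise. It also covers impulsive noise that destroys each pixel with a fixed probability below $1/2$.

\begin{theorem}\label{thm:noise}
Let $(K,g)$ be recoverable, and let $N^{-1/6}\le\gamma_N\to0$. Then
\[
\gamma_NJ(u)+\|S_N(K'*u)-f^N\|_1
\]
has a minimizer in $\mathcal K\times\mathcal U$. Every sequence of minimizers is relatively compact with respect to weak convergence of kernels and $L^1$-convergence of images. Almost surely, all its accumulation points are shifts of $(K,g)$.
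\end{theorem}

\begin{proof}
The map $(K',u)\mapsto K'*u$ is continuous into $L^1$, so minimizers exist by compactness and lower semicontinuity. We prove the assertions about sequences on an event of probability one. Write $\gamma=\gamma_N$ and $L(v)=\|S_Nv-f^N\|_1-\|\epsilon\|_1$. The functional $L$ is $1$-Lipschitz on $L^1$, and $L(K*g)=0$. For $|v|\le1$, it is an average of $N^2$ independent variables bounded by $2$. A minimizer thus has $J(u)\le J(g)+2/\gamma$, and $v=K'*u$ has total variation $O(1/\gamma)$.

Averaging over squares of side $c\gamma^3$ and rounding gives a $\gamma^2$-net in $L^1$ for all such $v$. The logarithm of its size is $O(\gamma^{-6}\log(1/\gamma))=O(N\log N)$. At a fixed point of the net, Hoeffding's inequality bounds the probability of $|L-\mathbb EL|>\gamma^2$ by $2\exp(-N^{4/3}/8)$. By the Borel--Cantelli lemma, almost surely $|L-\mathbb EL|\le3\gamma^2$ for all such $v$ and all large $N$. Every minimizer then satisfies
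\[
\gamma J(u)+(\mathbb EL)(K'*u)\le\gamma J(g)+3\gamma^2 .
\]
By \eqref{eq:noise}, $\mathbb E(|a-\epsilon_i|-|\epsilon_i|)\ge2\int_0^{|a|}\beta$ for all real $a$. It follows that $J(u)\le J(g)+3\gamma$ and that $\|S_N(K'*u-K*g)\|_1\to0$. The minimizers are therefore relatively compact, and each accumulation point is an explanation with $J(u)\le J(g)$.
\end{proof}

\section{Conclusion and future research}

Minimizing the jump length identifies a piecewise constant image in general position together with an arbitrary unknown kernel. For generic images, the blur is limited by the size of the whole image rather than by the size of its smallest detail. With an $L^1$ data term, the recovery is consistent under noise that need not have any moments.

Several questions remain open. The radius in Theorem~\ref{thm:mild} is not explicit, and Theorem~\ref{thm:noise} gives no rate. We do not know whether Theorem~\ref{thm:strong} holds for all competitors in $\PC$. Our proofs use analytic edges and need the entire blurred image; cropped data would require a local form of Theorem~\ref{thm:poles}. Finally, the results concern global minimizers, and we do not provide an efficient algorithm for finding them.

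\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{Bia} G. Bianchi, \emph{The covariogram and Fourier--Laplace transform in $\C^n$}, arXiv:1312.7816.
\bibitem{BM} L. Boysen and A. Munk, \emph{Jump estimation in inverse regression}, arXiv:0803.2119.
\bibitem{CW} T. Chan and C.-K. Wong, \emph{Total variation blind deconvolution}, IEEE Trans. Image Process., 7 (1998).
\bibitem{Chi} E. Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.
\bibitem{DDP} Y. De Castro, V. Duval, and R. Petit, \emph{Exact recovery of the support of piecewise constant images via total variation regularization}, arXiv:2307.03709.
\bibitem{EPR} A. Erg\"ur, G. Paouris, and J. M. Rojas, \emph{Tropical varieties for exponential sums}, Math. Ann., 377 (2020).
\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I, II}, Springer, 1983.
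\bibitem{KSW} L. Kiefer, M. Storath, and A. Weinmann, \emph{Iterative Potts minimization for the recovery of signals with discontinuities from indirect measurements: the multivariate case}, arXiv:1812.00862.
\bibitem{Kob} T. Kobayashi, \emph{Asymptotic behaviour of the null variety for a convex domain in a non-positively curved space form}, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 36 (1989).
\bibitem{LB} R. Lane and R. Bates, \emph{Automatic multidimensional deconvolution}, J. Opt. Soc. Amer. A, 4 (1987).
\bibitem{Levin} A. Levin, Y. Weiss, F. Durand, and W. Freeman, \emph{Understanding and evaluating blind deconvolution algorithms}, Proc. CVPR, 2009.
\bibitem{LLB} Y. Li, K. Lee, and Y. Bresler, \emph{Identifiability and stability in blind deconvolution under minimal assumptions}, arXiv:1507.01308.
\bibitem{MS} D. Mumford and J. Shah, \emph{Optimal approximations by piecewise smooth functions and associated variational problems}, Comm. Pure Appl. Math., 42 (1989).
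\bibitem{PF} D. Perrone and P. Favaro, \emph{A clearer picture of blind deconvolution}, arXiv:1412.0251.
\bibitem{Ritt} J. F. Ritt, \emph{On the zeros of exponential polynomials}, Trans. Amer. Math. Soc., 31 (1929).
\bibitem{Tit} E. C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed., Oxford University Press, 1939.
\bibitem{WSD} A. Weinmann, M. Storath, and L. Demaret, \emph{The $L^1$-Potts functional for robust jump-sparse reconstruction}, SIAM J. Numer. Anal., 53 (2015); arXiv:1207.4642.
\bibitem{WZ} D. Wipf and H. Zhang, \emph{Revisiting Bayesian blind deconvolution}, J. Mach. Learn. Res., 15 (2014).
\bibitem{XZJ} L. Xu, S. Zheng, and J. Jia, \emph{Unnatural $L_0$ sparse representation for natural image deblurring}, Proc. CVPR, 2013.
\end{thebibliography}

\end{document}
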